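\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\newcommand{\Emax}{E$_{\max}$}

\title{Support points of optimal discriminating designs\\
for many polynomial, \Emax\ and exponential models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of support points of $T_p$-optimal and maximin discriminating
designs on an interval is investigated. The known general bound grows
linearly with the number of pairwise comparisons. Braess and Dette (2013)
conjectured that generically there are only $m+1$ points, where $m$ is the
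largest number of parameters of a single rival model. We prove the bound
$m+\lceil\Lambda\rceil$, for any number of comparisons, under a
factorization condition on the least squares residuals in which $\Lambda$
measures the steepness of the curves. For $\Lambda\le1$ this is the
conjectured bound.

The condition is verified in two settings with bounded rates. In the first,
a rival is a polynomial plus a positive sum of exponential or \Emax\ terms,
and the alternative is a positive mixture of the same type. In the second,
the linear, quadratic, \Emax\ and exponential models are compared with each
other, and the best fits are assumed to be interior points. An example with
three comparisons and large $m$ shows that the linear growth in $\Lambda$
cannot be avoided under the factorization condition. For one polynomial
rival and \Emax\ alternatives with $ED_{50}$ between 5\% and 75\% of the
largest dose, the optimal design is unique and has exactly $m+1$ points.
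\end{abstract}

\section{Introduction}\label{sec1}

When an experiment is planned for a regression model
\begin{equation}
Y=\eta(x,\theta)+\varepsilon ,
\end{equation}
the form of $\eta$ is often one of the things to be found out. In a
dose-finding study a straight line, a parabola and several saturation curves
may all be credible. In pharmacokinetics the number of exponential terms may
be in doubt. The experimenter then has to decide how many different values
of $x$ are needed to tell the candidates apart.

Atkinson and Fedorov (1975a, 1975b) introduced the $T$-optimality criterion
for this purpose. For a single comparison it is tied to Chebyshev
approximation, which gives information on the size of the support [Dette and
Titoff (2009)]. Braess and Dette (2013) studied a weighted sum of $d$ such
criteria, the $T_p$-criterion, by means of vector-valued approximation. They
obtained optimal designs with at most $n+1$ support points, where $n$ is the
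sum of the numbers of parameters over all $d$ comparisons. Their computed
designs were far smaller. Their Conjecture 4.5 states that the generic number
of points is $m+1$, where $m$ is the largest number of parameters in one
rival model. Their Example 4.3 shows that fewer points can occur, so we read
the conjecture primarily as an upper bound. The difference between $n$ and
$m$ is large in Bayesian problems, where a discretized prior may produce more
than 200 comparisons [Dette, Melas and Guchenko (2015)].

In estimation problems small supports are explained by the phenomenon of
de la Garza (1954), which was extended to nonlinear models by Yang (2010) and
Dette and Melas (2011). This theory works with finitely many moments of the
design that are fixed in advance. For discriminating designs the relevant
moments multiply with the comparisons, and for nonlinear rivals they also
depend on the design through the fitted parameters. Moreover, a bound that
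ignores the range of the parameters should not be expected [Braess and Dette
(2007)].

In this paper we prove bounds of the form $m+\kappa$, where $\kappa$ depends
on the steepness of the curves but not on the number of comparisons or on
their weights. Nonlinear rivals are allowed, and best fits need not be
unique. To our knowledge these are the first bounds of this kind for
nonlinear rivals. They are listed in Table~\ref{tab1}.

\begin{table}[ht]
\centering
\caption{Bounds on $[0,1]$ for any number of comparisons. The rate of
$e^{-\lambda x}$ is $\lambda$, and the rate of $x/(1+bx)$ is $b=1/ED_{50}$.
All rates lie in $[0,B]$. In the rows marked $*$, best fits are assumed to
be interior points.}\label{tab1}
\medskip
\small
\begin{tabular}{llll}
\hline
Alternatives & Rivals & Support points & Theorem\\
\hline
Positive exponential mixtures & Positive exponential sums
 & $\le m+\lceil B\rceil$ & \ref{thm:mix}\\
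Positive \Emax\ mixtures & $j$ positive \Emax\ terms
 & $\le m+\lceil(2j+1)B\rceil$ & \ref{thm:mix}\\
\multicolumn{2}{l}{Linear, quadratic, \Emax\ and exponential models$^*$}
 & $\le 3+\lceil 2B\rceil$ & \ref{thm:four}\\
\multicolumn{2}{l}{Linear, quadratic and \Emax\ models, $B=24$\,$^*$}
 & $\le 8$ & \ref{thm:pole}\\
\Emax, $0.05\le ED_{50}\le0.75$ & One polynomial model
 & $=m+1$ & \ref{thm:nine}\\
\hline
\end{tabular}
\end{table}

The argument has two steps.
\begin{enumerate}
\item[(1)] The function in the equivalence theorem is a mixture of squared
residuals. At an optimal design it is annihilated by a divided difference
with double knots at the support points.
\item[(2)] The zeros of each residual are separated by support points, and
they lower the order of this divided difference. What remains is an average
of one derivative of the zero-free factor. Its sign is the same for all
comparisons as soon as there are too many support points.
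\end{enumerate}

Section~\ref{sec2} contains the notation and the factorization condition.
The general bound is proved in Section~\ref{sec3}, and the condition is
verified in Section~\ref{sec4}. Better constants for \Emax\ models are
derived in Section~\ref{sec5}. In Section~\ref{sec6} we show that the general
bound has the correct order. Sigmoid curves such as the logistic model are
not covered.

\section{Preliminaries}\label{sec2}

The design space is $[0,1]$, and a design is a probability measure on it.
Finiteness of the support is not assumed. By $\cP_n$ we denote the
polynomials of degree at most $n$, with $\cP_{-1}=\{0\}$.

The pairwise comparisons are numbered $l=1,\dots,d$. In the $l$th one, a
fully specified curve $f_l$, the \emph{alternative}, is compared with a
\emph{rival} model $\eta_l(x,\theta)$. The parameter varies in a closed set
$\Theta_l\subset\mathbb R^{m_l}$ with $m_l\ge1$, and we put
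\[
m:=\max_{1\le l\le d}m_l .
\]
The same model may occur in many comparisons. Throughout, $f_l$, $\eta_l$ and
their first derivatives with respect to $x$ are jointly continuous, and $f_l$
does not belong to its rival model. Let
\begin{equation}
r_l(x,\theta):=f_l(x)-\eta_l(x,\theta),\qquad
T_l(\xi):=\inf_{\theta\in\Theta_l}\int r_l(x,\theta)^2\,d\xi(x).
\end{equation}
A minimizer $\theta$ is a \emph{best fit}, and the function
$r_l(\cdot,\theta)$ is then a \emph{residual} of $\xi$. Given weights
$p_l>0$, a design is called \emph{optimal} if it maximizes one of the
criteria
\begin{equation}\label{crit}
\sum_{l=1}^d p_lT_l(\xi)\qquad\text{or}\qquad \min_{1\le l\le d}p_lT_l(\xi).
\end{equation}
The first is the $T_p$-criterion, and the second is the maximin criterion.
Both are concave and weakly upper semicontinuous, so optimal designs exist.
The maximal value is denoted by $T^*$.

\begin{definition}
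For $\Lambda>0$ let $\cC_\Lambda$ be the class of all mixtures, with respect
to a finite positive nonzero measure, of the functions
\begin{equation}\label{elem}
\frac{e^{-\lambda x}}{(1+b_1x)\cdots(1+b_nx)},\qquad
\lambda,b_i\ge0,\quad \lambda+b_1+\dots+b_n\le\Lambda ,
\end{equation}
for some $n\ge0$. We call $\Lambda$ the \emph{steepness}.
\end{definition}

The following two properties of a design $\xi$ will be used.
\begin{enumerate}
\item[(C)] The sets $\{\theta\in\Theta_l:\int r_l(x,\theta)^2d\xi\le c\}$ are
compact for all $l$ and $c$.
\item[(F$_\Lambda$)] For each $l$, every residual $r$ of the $l$th comparison
alternates strictly in sign at $m_l+1$ support points of $\xi$, and
\begin{equation}\label{fact}
r(x)=\pm g(x)N(x),\qquad N(x)=\prod_{i=1}^{m_l}(x-z_i),\quad g\in\cC_\Lambda .
\end{equation}
\end{enumerate}
Since $g$ is positive, the zeros $z_i$ in \eqref{fact} are separated by the
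points of alternation.

We need the necessary part of the equivalence theorem in a form that allows
several best fits. For the $T_p$-criterion with compact parameter sets it is
contained in Theorem 2.1 of Dette, Melas and Guchenko (2015).

\begin{lemma}\label{lem:eq}
Let $\xi$ be optimal and satisfy {\rm(C)}. There are finite measures $\pi_l$
on the sets of best fits, not all zero, such that
\[
\psi(x):=\sum_{l=1}^d\int r_l(x,\theta)^2\,d\pi_l(\theta)\le T^*
\qquad(0\le x\le1),
\]
with equality on the support of $\xi$.
\end{lemma}

\begin{proof}
Fix $\theta_l^0\in\Theta_l$ and put $c=\max_{l,x}r_l(x,\theta_l^0)^2$.
Replace $\Theta_l$ by the compact set on which $\int r_l^2\,d\xi\le2c$. This
leaves $T_l(\xi')$ unchanged for all designs $\xi'\ge\xi/2$. By concavity,
$\xi$ is therefore optimal for the modified criterion too.

The modified criterion is the minimum of $\int\psi\,d\xi$ over a weakly
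compact convex set of tuples $(\pi_1,\dots,\pi_d)$. The mass of $\pi_l$ is
$p_l$ in the first case of \eqref{crit}. It is $\gamma_lp_l$, with an
arbitrary probability vector $\gamma$, in the second case. The minimax
theorem yields a tuple with $\max_x\psi(x)=T^*$. For this tuple
$T^*\ge\int\psi\,d\xi\ge T^*$. Hence $\psi=T^*$ on the support, and each
$\pi_l$ is concentrated on best fits.
\end{proof}

\section{A bound for the number of support points}\label{sec3}

\begin{theorem}\label{thm:main}
An optimal design that satisfies {\rm(C)} and {\rm(F$_\Lambda$)} has at most
\[
m+\lceil\Lambda\rceil
\]
support points, whatever the number of comparisons and the weights are.
\end{theorem}

A finite set $S=\{x_1,\dots,x_\nu\}$ of support points will be called
\emph{separating} if, for each $l$, every residual of the $l$th comparison
alternates strictly in sign at $m_l+1$ points of $S$. Alternation at given
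points is an open condition on $\theta$, and the sets of best fits are
compact. Thus separating sets exist under the hypotheses of the theorem, and
further support points may be added to them.

Put $\omega(x)=\prod_{i=1}^\nu(x-x_i)$. For a polynomial $u$ we consider the
divided difference
\[
L_u(h):=[x_1,x_1,x_2,x_2,\dots,x_\nu,x_\nu]\,(uh).
\]
It is a linear combination of the values of $h$ and $h'$ on $S$. If $h$ is
analytic near $[0,1]$, then
\begin{equation}\label{contour}
L_u(h)=\frac1{2\pi i}\oint\frac{u(x)h(x)}{\omega(x)^2}\,dx ,
\end{equation}
where the contour surrounds $[0,1]$ closely.

\begin{lemma}\label{lem:dd}
Let $\xi$ be as in Theorem~\ref{thm:main}, and let $S$ be separating. Assume
that $u\in\cP_{2\nu-2}$ and $u(0)=u(1)=0$.
\begin{enumerate}
\item[\rm(a)] We have
$\sum_l\int L_u(r_l(\cdot,\theta)^2)\,d\pi_l(\theta)=0$.
\item[\rm(b)] Let $r=\pm gN$ be a residual of the $l$th comparison, and put
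$k=\nu-m_l$. There is a probability measure $\beta$ on $[0,1]$ with
$\beta((0,1))>0$ such that
\begin{align}
\frac{N(x)^2}{\omega(x)^2}&=\int\frac{d\beta(y)}{(x-y)^{2k}}
\qquad(x\in\mathbb C\setminus[0,1]),\label{beta}\\
L_u(r^2)&=\frac1{(2k-1)!}\int(ug^2)^{(2k-1)}(y)\,d\beta(y).\label{reduce}
\end{align}
\item[\rm(c)] Suppose that $L_u(r^2)\ge0$ for every residual, with equality
only if $g$ is constant. Then $\nu\le m+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The function $u(\psi-T^*)$ vanishes on $S$ together with its derivative.
Indeed, an interior support point is a maximum point of $\psi$, and at an
endpoint both factors vanish. Moreover, $L_u(1)=0$, since the divided
difference has order $2\nu-1$. Hence $L_u(\psi)=0$.

(b) Choose points $y_0<z_1<y_1<\dots<z_{m_l}<y_{m_l}$ with $y_i\in S$. The
interlacing implies that
\[
\frac{N(x)}{\prod_i(x-y_i)}=\sum_{i=0}^{m_l}\frac{a_i}{x-y_i},\qquad
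a_i>0,\quad\sum_i a_i=1 .
\]
We divide by the remaining $k-1$ factors of $\omega$ and take the square.
This writes $N^2/\omega^2$ as a convex combination of products
$\prod_{i=1}^{2k}(x-t_i)^{-1}$ with $t_i\in S$. By the Hermite--Genocchi
formula, such a product is the expectation of $(x-\sum_iD_it_i)^{-2k}$, where
$D$ is uniformly distributed on the simplex. This gives \eqref{beta}. One of
the products contains the two distinct points $y_0$ and $y_1$, so
$\beta((0,1))>0$. Equation \eqref{reduce} follows from \eqref{contour},
\eqref{beta} and Cauchy's formula.

(c) By (a), almost every residual of the $l$th comparison is a polynomial of
exact degree $m_l\ge1$. Hence $\psi-T^*$ is a nonconstant polynomial of
degree at most $2m$. It has at least $2\nu-2$ zeros, counted with
multiplicity.
\end{proof}

The order of the derivative in \eqref{reduce} depends only on the excess $k$
of the number of points over the number of parameters. The next lemma
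determines its sign.

\begin{lemma}\label{lem:sign}
Let $G$ be a nonconstant function of the form \eqref{elem} with
$\lambda+\sum_i b_i\le2\Lambda$. For all integers $j\ge2\Lambda$,
\[
(-1)^{j-1}\bigl(xG(x)\bigr)^{(j)}>0\qquad(0<x<1).
\]
\end{lemma}

\begin{proof}
Fix $x\in(0,1)$, put $q_i=b_ix/(1+b_ix)$, and expand
\begin{equation}\label{gen}
\frac{G(x-xt)}{G(x)}=e^{\lambda xt}\prod_i\frac1{1-q_it}=\sum_{j\ge0}a_jt^j .
\end{equation}
Then $a_j=(-x)^jG^{(j)}(x)/(j!\,G(x))$, and consequently
\[
(-1)^{j-1}(xG)^{(j)}=j!\,x^{1-j}G(x)\,(a_{j-1}-a_j).
\]
The sequence $(a_j)$ is positive and log-concave, being a convolution of
Poisson and geometric sequences. Logarithmic differentiation of \eqref{gen}
gives
\[
ja_j=\sum_{s=1}^j\tau_sa_{j-s},\qquad
\tau_1=\lambda x+\sum_iq_i,\qquad \tau_s=\sum_iq_i^s\quad(s\ge2).
\]
Here $\sum_{s\ge1}\tau_s=x(\lambda+\sum_ib_i)<2\Lambda$. If
$a_j\ge a_{j-1}$, then log-concavity implies $a_0\le\dots\le a_j$, and the
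recursion yields $j<2\Lambda$. Thus $a_j<a_{j-1}$ for $j\ge2\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\kappa=\lceil\Lambda\rceil\ge1$. If the assertion fails, there is a
separating set with $\nu\ge m+\kappa+1$ points. We choose $u(x)=x(1-x)$.

Let $r=\pm gN$ be a residual, so that $k=\nu-m_l\ge\kappa+1$. The function
$g^2$ is a mixture of functions $G$ of the form \eqref{elem} with steepness
$2\Lambda$. For each of them,
\[
(uG)^{(2k-1)}=(1-x)\,(xG)^{(2k-1)}-(2k-1)\,(xG)^{(2k-2)} .
\]
If $G$ is constant, this expression vanishes, because $2k-1\ge3$. Otherwise
it is positive on $(0,1)$ by Lemma~\ref{lem:sign}, because
$2k-2\ge2\Lambda$. It follows from \eqref{reduce} that $L_u(r^2)\ge0$, with
equality only if $g$ is constant. Now Lemma~\ref{lem:dd}(c) gives
$\nu\le m+1$, a contradiction.
\end{proof}

\section{Polynomial, \Emax\ and exponential models}\label{sec4}

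\subsection{Interpolation by exponential sums}

Let $E(\mu_1,\dots,\mu_n)$ be the solution space of
$\prod_i(d/dx+\mu_i)y=0$. Repeated rates are allowed. This is a Chebyshev
space of dimension $n$, and it depends continuously on the rates.

\begin{lemma}\label{lem:hc}
Let $\mu_1,\dots,\mu_n,\lambda\in[0,B]$, let $z_1,\dots,z_n$ be distinct, and
put $N(x)=\prod_i(x-z_i)$. The error in interpolating $e^{-\lambda x}$ at
these points from $E(\mu_1,\dots,\mu_n)$ is
\begin{equation}\label{err}
\prod_{i=1}^n(\mu_i-\lambda)\;N(x)H_\lambda(x).
\end{equation}
Here $H_\lambda$ is a positive mixture of the functions $e^{-tx}$,
$0\le t\le B$, and it depends continuously on the rates. Every element of
$E(\mu_1,\dots,\mu_n,\lambda)$ that vanishes at $z_1,\dots,z_n$ is a multiple
of $NH_\lambda$.
\end{lemma}

\begin{proof}
The formula of Harish-Chandra (1957) and Itzykson and Zuber (1980) reads
\[
\det(e^{-y_i\mu_j})_{i,j=1}^n
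=\frac{\prod_{i<j}(y_j-y_i)(\mu_i-\mu_j)}{1!\,2!\cdots(n-1)!}\,J_n(y;\mu),
\qquad
J_n(y;\mu)=\int e^{-\sum_{i,j}|U_{ij}|^2y_i\mu_j}\,dU ,
\]
where $dU$ is the Haar probability measure on the unitary group. For distinct
rates the interpolation error is a quotient of two such determinants. This
gives \eqref{err} with
\[
H_\lambda(x)=\frac{J_{n+1}(z,x;\mu,\lambda)}{n!\,J_n(z;\mu)} .
\]
In the exponent of the numerator, $x$ is multiplied by a convex combination
of the rates, so $H_\lambda$ is a mixture as claimed. By continuity,
\eqref{err} and the inclusion $NH_\lambda\in E(\mu_1,\dots,\mu_n,\lambda)$
extend to repeated rates. The last assertion follows from the Chebyshev
property.
\end{proof}

\subsection{Choosing the number of terms}

Fix integers $q,j\ge0$ with $q+2j\ge1$, a number $B>0$, and one of the
kernels
\begin{equation}\label{kern}
K(x,\lambda)=\sum_{n\ge q}\frac{(-\lambda)^{n-q}x^n}{n!}
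\qquad\text{or}\qquad K(x,\lambda)=\frac{x^q}{1+\lambda x}.
\end{equation}
Up to a polynomial in $\cP_{q-1}$, the function $(-\lambda)^qK(x,\lambda)$
equals $e^{-\lambda x}$ or $1/(1+\lambda x)$, respectively. A \emph{mixture
comparison} consists of the alternative and the rival
\begin{equation}\label{mix}
f(x)=P_0(x)+\int_{[0,B]}K(x,\lambda)\,d\sigma(\lambda),\qquad
\eta(x,\theta)=P(x)+\sum_{i=1}^jc_iK(x,\lambda_i),
\end{equation}
or of their negatives. The polynomial $P_0\in\cP_{q-1}$ and the finite
measure $\sigma\ge0$ are given. The rival has the $q+2j$ parameters
$P\in\cP_{q-1}$, $c_i\ge0$ and $\lambda_i\in[0,B]$. We define the steepness
of the comparison as $B$ for the first kernel and as $(2j+1)B$ for the second.

For $j=0$ the rival is a polynomial, and the alternative can be an
exponential curve, an \Emax\ curve or a polynomial of the next degree. For
$j\ge1$ we obtain tests of $j$ against more than $j$ exponential or \Emax\
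terms. The log-linear curve
$\log(1+Bx)=\int_0^Bx(1+\lambda x)^{-1}d\lambda$ against the \Emax\ model is
a further instance.

\begin{theorem}\label{thm:mix}
Consider any finite collection of mixture comparisons with steepness at most
$\Lambda$. The kernels and the numbers $q$, $j$ and $B$ may vary between
them. Then every optimal design $\xi$ has at most $m+\lceil\Lambda\rceil$
support points.

If $\Lambda\le1$ and $T_l(\xi)>0$ for some $l$ with $m_l=m$, then $\xi$ has
exactly $m+1$ support points. The latter condition holds automatically for
the maximin criterion, and also if all $m_l$ are equal.
\end{theorem}

The proof follows the classical treatment of completely monotone and Markov
functions in nonlinear approximation [see Braess (1986)].

\begin{proof}
We consider one comparison and write $\mu=q+2j$.

\emph{Step 1: factorization.} Let $\eta$ be any member of the rival model
such that $r=f-\eta$ has distinct zeros $z_1,\dots,z_\mu$ in $[0,1]$, and put
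$N(x)=\prod_i(x-z_i)$.

For the first kernel, let $E$ be the space with the rate $0$ taken $q$ times
and each $\lambda_i$ taken twice. Then $\eta$ is the interpolant of $f$ from
$E$. We divide \eqref{err} by $(-\lambda)^q$, use continuity at $\lambda=0$,
and integrate. The result is
\[
r(x)=N(x)\int\prod_{i=1}^j(\lambda_i-\lambda)^2H_\lambda(x)\,d\sigma(\lambda).
\]

For the second kernel, put $Q(x)=\prod_{i=1}^j(1+\lambda_ix)^2$. Polynomial
division shows that
\[
[x,z_1,\dots,z_\mu]\bigl(QK(\cdot,\lambda)\bigr)
=\frac{\prod_{i=1}^j(\lambda_i-\lambda)^2}
{(1+\lambda x)\prod_{i=1}^\mu(1+\lambda z_i)} .
\]
Thus this divided difference annihilates $Q\eta$, and it also annihilates
$QP_0$. Applied to $Qr$, it gives $Q(x)r(x)/N(x)$. Therefore
\[
r(x)=\frac{N(x)}{Q(x)}\int
\frac{\prod_{i=1}^j(\lambda_i-\lambda)^2}
{(1+\lambda x)\prod_{i=1}^\mu(1+\lambda z_i)}\,d\sigma(\lambda).
\]

Since $r\not\equiv0$, in both cases $r=gN$ with $g\in\cC_\Lambda$. In
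particular, $f-\eta$ never has more than $\mu$ zeros.

\emph{Step 2: sign changes.} Let $r$ be a residual of a design $\xi$ with
$\int r^2d\xi>0$, and let $s$ be its number of sign changes on the support.
We claim that $s\ge\mu$. Put
\[
\Phi(\lambda)=\int r(x)K(x,\lambda)\,d\xi(x).
\]
Since $r$ is orthogonal to $\cP_{q-1}$, the function
$(-\lambda)^q\Phi(\lambda)$ is the transform of $r\,d\xi$ by the kernel
$e^{-\lambda x}$ or $1/(1+\lambda x)$. Descartes' rule holds for both kernels
[Karlin and Studden (1966), Chapter I]: the transform has at most $s$ zeros
in $[0,\infty)$, counted with multiplicity. It is therefore enough to find
$2j$ zeros of $\Phi$ in $[0,B]$.

If $c_i>0$, then $\Phi(\lambda_i)=0$. Hence $\int r\eta\,d\xi=0$ and
$\int\Phi\,d\sigma=\int r^2d\xi>0$, so that $\Phi(\lambda^*)>0$ for some
$\lambda^*\in[0,B]$. The best fit has $j$ distinct rates with positive
coefficients, since otherwise a small additional term with the rate
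$\lambda^*$ would improve it.

Variation of the rates shows that $\Phi'(\lambda_i)=0$ if $0<\lambda_i<B$,
that $\Phi'(0)\le0$ if $\lambda_i=0$, and that $\Phi'(B)\ge0$ if
$\lambda_i=B$. If such an endpoint is only a simple zero, then $\Phi$ is
negative next to it. In this case there is a zero of odd order between the
endpoint and $\lambda^*$. It is either a new zero or at least a triple one,
and it makes up for the missing multiplicity. The total count is at least
$2j$.

\emph{Step 3: conclusion.} We may assume that the optimal design $\xi$ has
more than $m$ support points. The divided difference of $K(\cdot,\lambda)$ at
$q+1$ of them is bounded below by a positive constant on $[0,B]$. Hence a
bound on $\int(f-\eta)^2d\xi$ gives a bound on the $c_i$ and then on $P$.
Indeed, after normalization an unbounded sequence would have a limit with
nonzero coefficients that vanishes on the support. This proves (C).

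By Step 1 no residual vanishes on the whole support. Steps 2 and 1 now give
(F$_\Lambda$), and Theorem~\ref{thm:main} applies.

Finally, let $\xi$ have at most $\mu$ support points. If there are at most
$q$, then $P$ interpolates $f$. Otherwise a best fit exists by the argument
for (C), and by Step 2 its residual vanishes on the support. Hence
$T_l(\xi)>0$ requires at least $m_l+1$ points. Since $T^*>0$, the remaining
assertions follow.
\end{proof}

As the bound does not involve $d$, it carries over to continuous priors.

\begin{corollary}
Consider finitely many rivals as in Theorem~\ref{thm:mix}. For each of them
let the alternative have a prior distribution on a set of curves \eqref{mix}
that is compact in the maximum norm. Then the expected $T_p$-criterion has a
maximizer with at most $m+\lceil\Lambda\rceil$ support points.
\end{corollary}

\begin{proof}
For each design, $\sqrt{T_l(\xi)}$ is a 1-Lipschitz function of the
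alternative in the maximum norm. The expected criterion is therefore a
uniform limit of $T_p$-criteria with finitely many comparisons. Alternatives
that belong to their rival model contribute zero and are omitted. A weak
limit point of the corresponding optimal designs has at most
$m+\lceil\Lambda\rceil$ support points, and it is optimal by upper
semicontinuity.
\end{proof}

\subsection{Nonnested dose--response models}

We turn to the four models
\begin{equation}\label{four}
\theta_0+\theta_1x,\qquad \theta_0+\theta_1x+\theta_2x^2,\qquad
\theta_0+\frac{\theta_1x}{1+bx},\qquad \theta_0+\theta_1e^{-\lambda x},
\end{equation}
with compact parameter sets in which $0<b\le B_1$ and $0<\lambda\le B_2$. In
each comparison the alternative is a curve from one of these models, and the
rival is another of them. As in Braess and Dette (2013) we assume that best
fits are interior points, but we do not assume that they are unique.

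\begin{theorem}\label{thm:four}
Let $\xi$ be optimal for any finite collection of such comparisons, and
assume that all its best fits are interior points of the parameter sets. Then
$\xi$ has at most $3+\lceil B_1+B_2\rceil$ support points.
\end{theorem}

\begin{proof}
Assume that there are at least four support points, and let $r$ be a residual
of the $l$th comparison. Put $R=(1+bx)r$ if an \Emax\ curve with the rate $b$
takes part in it, and $R=r$ otherwise. If the rival is the straight line,
then $R$ lies in $E(0,0,0)$ or $E(0,0,\lambda)$. In all other cases it lies
in $E(0,0,0,0)$, $E(0,0,0,\lambda)$ or $E(0,0,\lambda,\lambda)$. The
dimension is always $m_l+1$. In particular, $r$ does not vanish on the whole
support.

A best fit of a nonlinear rival has $\theta_1\ne0$, because otherwise its
rate could be moved to the boundary without changing the fit. The normal
equations therefore say that $r$ is orthogonal to $\cP_1$, $\cP_2$,
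$(1+bx)^{-2}\cP_2$ or $E(0,\lambda,\lambda)$, according to the rival. These
are Chebyshev spaces of dimension $m_l$. Hence $r$ has $m_l$ sign changes on
the support. By Lemma~\ref{lem:hc}, $R=\pm HN$, where $H$ is a positive
mixture of exponentials with rates in $[0,B_2]$. Thus (F$_\Lambda$) holds
with $\Lambda=B_1+B_2$, and Theorem~\ref{thm:main} applies.
\end{proof}

\section{Sharper bounds for \Emax\ models}\label{sec5}

So far only $u(x)=x(1-x)$ has been used in Lemma~\ref{lem:dd}. Other choices
are better if the residuals have the form
\begin{equation}\label{pole}
r(x)=\frac{c\,N(x)}{1+bx},\qquad 0\le b\le B .
\end{equation}
This is the case in Theorem~\ref{thm:four} if the exponential model is
absent. It is also the case if \Emax\ curves are compared with unrestricted
polynomial rivals of arbitrary degrees.

Let $\zeta_\kappa$ be the smallest zero of the orthogonal polynomial of
degree $\kappa$ for the weight $1-t$ on $[0,1]$, and put
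$B^*_\kappa=1/\zeta_\kappa-1$. These numbers grow like $\kappa^2$. For
$\kappa=1,\dots,5$ they are, rounded down,
\[
2,\qquad 5.44,\qquad 10.28,\qquad 16.51,\qquad 24.11 .
\]

\begin{theorem}\label{thm:pole}
In the situation of Theorem~\ref{thm:main}, let all residuals have the form
\eqref{pole}. If $B\le B^*_\kappa$, then the design has at most $m+\kappa$
support points.
\end{theorem}

\begin{proof}
We use the extremal polynomial familiar from Radau quadrature. Write the
orthogonal polynomial as $(t-\zeta_\kappa)Q(t)$, and define
\[
P(v)=\int_0^v(\zeta_\kappa-t)(1-t)Q(t)^2\,dt .
\]
By orthogonality $P(1)=0$. Hence $P>0$ on $(0,1)$, and $P'\le0$ on
$[\zeta_\kappa,1]$. The polynomial $P$ has degree $2\kappa+1$ and is
divisible by $v(1-v)^2$. Therefore
\[
u(x):=-(1-x)^{2\kappa+2}P\Bigl(\frac{x}{x-1}\Bigr)
\]
belongs to $\cP_{2\kappa}$ and vanishes at $0$ and $1$.

Suppose that there is a separating set with $\nu\ge m+\kappa+1$ points, so
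that $k=\nu-m_l\ge\kappa+1$ for all $l$. If $b=0$, then $L_u(r^2)=0$ by
\eqref{reduce}. If $b>0$, we put $s=1/b$ and evaluate \eqref{contour} by the
residue at $-s$. With \eqref{beta} we obtain
\[
L_u(r^2)=-\frac{c^2}{b^2}\,\frac{d}{ds}\left[P\Bigl(\frac s{1+s}\Bigr)
\int\frac{(1+s)^{2\kappa+2}}{(y+s)^{2k}}\,d\beta(y)\right],
\]
where $\beta$ is held fixed. Since $s/(1+s)=1/(1+b)\ge\zeta_\kappa$, the
first factor in the bracket is positive with a nonpositive derivative. The
second factor is positive with a negative derivative. Hence $L_u(r^2)>0$, and
Lemma~\ref{lem:dd}(c) gives a contradiction.
\end{proof}

For a single polynomial rival all fits are produced by the same projection.
This extends the range in which the conjecture holds considerably.

\begin{theorem}\label{thm:nine}
Let the rival be $\cP_{m-1}$ in all comparisons. Let the alternatives be any
finite number of nonconstant \Emax\ curves with rates $b_l>0$, and put
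\[
R=\frac{1+\max_lb_l}{1+\min_lb_l}.
\]
If an optimal design has $m+k$ support points with $k\ge2$, then
$R>(2k-1)^2$.

If $R\le9$, then the optimal design is unique. It has exactly $m+1$ support
points, and its masses are proportional to $1/|\omega'(x_i)|$.
\end{theorem}

\begin{proof}
The support is finite by Theorem~\ref{thm:mix}, and we take it as the set
$S$. Let $w_i$ be the masses and $\phi_0,\dots,\phi_{m-1}$ the orthonormal
polynomials of the design. The leverages $h_i=w_i\sum_n\phi_n(x_i)^2$ lie in
$[0,1]$ and have the sum $m$.

With $s=1/b$, a residual is a nonzero multiple of
\[
\frac1{x+s}-V(x)=\frac{M(x)}{x+s},
\]
where $V$ is the least squares polynomial of $1/(x+s)$ and $M\in\cP_m$. We
have $M(-s)=1$ and $M'(-s)=-V(-s)$. The quotient
$(\phi_n(-s)-\phi_n(x))/(x+s)$ has degree less than $n$, so it is orthogonal
to $\phi_n$. It follows that
\begin{equation}\label{lev}
V(-s)=\sum_n\int\frac{\phi_n(-s)\phi_n(x)}{x+s}\,d\xi(x)
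=\sum_i\frac{h_i}{x_i+s}.
\end{equation}

Choose $u(x)=x^j(1-x)^{2k-j}$ with $1\le j\le2k-1$. By the residue at $-s$,
$L_u(r^2)$ is a positive multiple of $-(uM^2/\omega^2)'(-s)$. According to
\eqref{lev}, the logarithmic derivative of $uM^2/\omega^2$ at $-s$ equals
\[
-\frac js-\frac{2k-j}{1+s}+2\sum_i\frac{1-h_i}{x_i+s}
=\frac{2kA(b)-j}{s(1+s)},\qquad
A(b):=\sum_i\frac{1-h_i}{k}\,\frac{1-x_i}{1+bx_i}.
\]
The sign of $u(-s)$ does not depend on $s$. Hence Lemma~\ref{lem:dd}(a) shows
that $j/(2k)$ is a weighted mean, with positive weights, of the values
$A(b_l)$ with $\pi_l\ne0$. We use this for $j=1$ and $j=2k-1$. For $k\ge2$
the two means differ, so
\begin{equation}\label{range}
\min_lA(b_l)<\frac1{2k},\qquad \max_lA(b_l)>1-\frac1{2k}.
\end{equation}

Each function $a(b)=(1-x_i)/(1+bx_i)$ satisfies $-(1+b)a'=a(1-a)$. Since $A$
is a convex combination of these functions, Jensen's inequality gives
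\[
0\le-(1+b)A'\le A(1-A).
\]
Here $0<A<1$, because $A$ is not constant. Thus $A/(1-A)$ changes at most by
the factor $R$ over the range of the rates. By \eqref{range} it changes by
more than $(2k-1)^2$.

If $R\le9$, every optimal design therefore has $m+1$ points, as fewer points
give $T_l=0$. The average of two optimal designs is optimal, so all of them
have the same support. On $m+1$ points we have
\[
T_l(\xi)=\bigl([x_1,\dots,x_{m+1}]f_l\bigr)^2\Big/\sum_i\frac1{w_i\,\omega'(x_i)^2}.
\]
The denominator does not depend on $l$, and it is minimal only for the stated
masses.
\end{proof}

\begin{example}
The dose range in the main example of Braess and Dette (2013) is $[0,500]$,
and their \Emax\ curve has $ED_{50}=25$. After rescaling,
$b=500/ED_{50}=20$. Let this curve be replaced by arbitrarily many \Emax\
curves with $25\le ED_{50}\le375$, so that $R\le21/(7/3)=9$. For all weights,
the optimal design against the straight line has exactly three points, and
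the optimal design against the parabola has exactly four.

If only $ED_{50}\ge25$ is known, then $R<21$, and at most one further point
occurs. If both polynomial rivals are used at the same time, and the parabola
is also compared with the line, then Theorem~\ref{thm:pole} gives at most
eight points.
\end{example}

\section{The order of the bound}\label{sec6}

Three comparisons are enough to show that the excess $\lceil\Lambda\rceil$ in
Theorem~\ref{thm:main} can be improved at most by a constant factor. Put
\begin{equation}\label{ex}
\varphi_l(x)=e^{-\lambda_l(x-1/2)},\qquad
(\lambda_1,\lambda_2,\lambda_3)=(0,\Lambda/2,\Lambda),\qquad
f_l(x)=\tfrac12\,4^mx^m\varphi_l(x),
\end{equation}
and let the rival of $f_l$ be the linear model $\varphi_l\cP_{m-1}$. For a
design with more than $m$ points, the residual is $\varphi_l$ times a
multiple of an orthogonal polynomial of degree $m$. Hence (C) and
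(F$_\Lambda$) hold.

\begin{theorem}
For each $\Lambda>0$ and all sufficiently large $m$, every $T_p$-optimal
design for \eqref{ex} with equal weights has at least $m+\Lambda/20$ support
points.
\end{theorem}

\begin{proof}
Let $\alpha$ be the arcsine distribution on $[0,1]$. For a positive
continuous function $\varphi$ put
$G(\varphi)=\exp\int\log\varphi\,d\alpha$. The theorems of Bernstein (1930)
and Szeg\H o (1975, Chapter XII) state that, as $n\to\infty$,
\begin{equation}\label{bs}
\min_p\max_x|\varphi p|\sim2\cdot4^{-n}G(\varphi),\qquad
\min_p\int\varphi^2p^2\,d\alpha\sim2\cdot16^{-n}G(\varphi)^2 .
\end{equation}
Here $p$ runs through the monic polynomials of degree $n$.

Since $G(\varphi_l)=1$, we have $T_l(\alpha)=\frac12+o(1)$, and
$T_l\le1+o(1)$ uniformly over all designs. An optimal design $\xi$ therefore
satisfies $T_1+T_2+T_3\ge\frac32-o(1)$. For large $m$ it follows that
$T_a(\xi)\ge\frac15$ and $T_b(\xi)\ge\frac15$ for two indices $a\ne b$. Let
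$\xi$ have the masses $w_i$ at $\nu=m+k$ points. By Theorem~\ref{thm:main},
$1\le k\le\lceil\Lambda\rceil$.

We use the duality of discrete orthogonal polynomials [de Boor and Saff
(1986)]. Recall that $\sum_iF(x_i)/\omega'(x_i)$ is the coefficient of
$x^{\nu-1}$ for $F\in\cP_{\nu-1}$. Let $P_l$ be the monic orthogonal
polynomial of degree $m$ for $\varphi_l^2d\xi$. Its squared norm is
$e_l=4\cdot16^{-m}T_l(\xi)$. Define $Q_l\in\cP_{\nu-1}$ by
\[
w_i\varphi_l(x_i)^2P_l(x_i)=e_l\,\frac{Q_l(x_i)}{\omega'(x_i)} .
\]
The orthogonality of $P_l$ to $\cP_{m-1}$ gives $\deg Q_l\le k-1$.
Multiplication by $P_l(x_i)$ and summation show that $Q_l$ is monic of degree
$k-1$. With $\hat w_i=1/(w_i\omega'(x_i)^2)$ we have
\[
\sum_i\frac{\hat w_i}{\varphi_l(x_i)^2}\,Q_l(x_i)F(x_i)
=\frac1{e_l}\sum_i\frac{P_l(x_i)F(x_i)}{\omega'(x_i)} .
\]
The right-hand side vanishes for $F\in\cP_{k-2}$. Thus $Q_l$ is an orthogonal
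polynomial, its zeros lie in $[0,1]$, and $|Q_l|\le1$ there. The choice
$F=Q_l$ yields
\begin{equation}\label{dual}
\sum_i\hat w_i\,\frac{Q_l(x_i)^2}{\varphi_l(x_i)^2}=\frac1{e_l}
\le\frac54\,16^m\qquad(l=a,b).
\end{equation}

Put $\varphi=\min(\varphi_a,\varphi_b)$. Since
$\int|x-\frac12|\,d\alpha=1/\pi$, we obtain
\[
G(\varphi)=e^{-|\lambda_a-\lambda_b|/(2\pi)}\le e^{-\Lambda/(4\pi)} .
\]
By \eqref{bs}, for large $m$ there is a monic polynomial $p$ of degree
$n=m-k+1$ with $|\varphi p|\le3\cdot4^{-n}G(\varphi)$. The product
$F=Q_aQ_bp$ is monic of degree $\nu-1$. We apply the Cauchy--Schwarz
inequality, the estimate $\varphi^{-2}\le\varphi_a^{-2}+\varphi_b^{-2}$ and
\eqref{dual}:
\[
1=\Bigl(\sum_i\frac{F(x_i)}{\omega'(x_i)}\Bigr)^2\le\sum_i\hat w_iF(x_i)^2
\le9\cdot16^{-n}G(\varphi)^2\cdot\frac52\,16^m
\le\frac{45}{32}\,16^{k}e^{-\Lambda/(2\pi)} .
\]
Hence $k\ge\Lambda/17.5-1/8$, which is at least $\Lambda/20$ if
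$\Lambda\ge20$. For smaller $\Lambda$ the assertion follows from $k\ge1$.
\end{proof}

\section{Concluding remarks}

For the models of Section~\ref{sec4}, the size of an optimal discriminating
design is controlled by the largest rival model and by the steepness of the
curves. The bound conjectured by Braess and Dette (2013) holds for
$\Lambda\le1$ and in the wider ranges of Section~\ref{sec5}. By
Section~\ref{sec6} it can fail for steep curves, even with only three
comparisons.

There are two practical consequences. First, a numerical search may be
restricted to designs with $m+\kappa$ points, however finely a prior is
discretized. Second, adding alternatives within the stated ranges does not
produce designs with many different doses. In the situation of
Theorem~\ref{thm:nine} with $R\le9$, no choice of weights gives more than one
degree of freedom for lack of fit. An experimenter who wants more has to
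impose this as a constraint.

Our results do not settle the question for all models. The residuals of the
logistic curve need not have the form \eqref{fact}, so the four-point design
that Braess and Dette (2013) computed for their complete set of four models
is not explained here. We do not claim that the constants in
Section~\ref{sec5} are best possible. The lower bound requires large $m$, and
the correct growth in $\Lambda$ for fixed $m$ remains open.

\end{document}
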